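# A Lower Bound for One-Shot CFTP; the fixed-order Gibbs sampler on a class of well-conditioned Truncated Gaussian Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $\epsilon>0$ and every large $d$ we construct a $d$-dimensional truncated gaussian density whose precision matrix is within $\epsilon$ of the identity in spectral norm. The Gibbs sampler that updates its co-ordinates in the order $1,\dots,d$ mixes in $O(\log d)$ sweeps. Yet under every co-adapted coupling, two paths with independent stationary starting points stay apart for $e^{\gamma d}$ sweeps with high probability. The constants depend only on $\epsilon$. One-Shot CFTP built on this sampler therefore takes exponential time, whichever coupler is used. The order of the updates matters: for small $\epsilon$, another order allows coalescence in $O(\log d)$ sweeps.

**Keywords:** co-adapted coupling; coupling from the past; Gibbs sampler; truncated gaussian densities.

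**AMS Subject Classification:** Primary: 65C40, Secondary 60J05.

## 1 Introduction

Coupling from the past (CFTP; Propp and Wilson, 1996) returns an exact draw once coupled paths of a Markov chain have merged. When a chain mixes quickly but its paths do not merge, it is natural to look for a better coupler. In this paper we show that there may be none, even for the Gibbs sampler on a truncated gaussian density with condition number arbitrarily close to one.

The densities in question, called $TN$s, are

$$\pi(z)\propto \exp\{-\tfrac12 z^\top Qz\}\,\mathbb I_S(z),\qquad z\in\mathbb R^d,\tag{1}$$

where $S$ is a product of intervals and $Q$ is symmetric and positive definite with unit diagonal. We write $\mathcal P$ for the kernel of one Gibbs sweep in the order $1,\dots,d$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|_{op}$, and $\mathrm{KL}$ is relative entropy.

Beskos and Roberts (2005) combine one-shot coupling (Roberts and Rosenthal, 2002) with Read-Once CFTP (Wilson, 2000) to make $\mathcal P$ into a perfect sampler. They treat matrices whose off-diagonal entries are non-positive after changes of sign of the co-ordinates, and matrices with

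$$\sum_{j\ne i}|Q_{ij}|<1\quad\text{for all }i.\tag{2}$$

They leave open how much further the method extends. Condition (2) bounds $Q-I$ as an operator on $\ell_\infty$. Mixing of the random-scan Gibbs sampler needs only bounds on the spectrum (see Ascolani et al., 2024), so one might hope to replace (2) by a bound on $\|Q-I\|_{op}$. We prove that no fixed bound, however small, is sufficient. This holds for all couplings of the following kind.

**Definition 1** *A co-adapted coupling is a pair of processes $(X_t),(X'_t)$, adapted to one filtration $(\mathcal F_t)$, such that given $\mathcal F_t$ the laws of $X_{t+1}$ and $X'_{t+1}$ are $\mathcal P(X_t,\cdot)$ and $\mathcal P(X'_t,\cdot)$.*

Such a coupling may use the whole past, and may treat all $d$ updates of a sweep jointly.

Other CFTP algorithms for $TN$s are due to Philippe and Robert (2003) and Fernández et al. (2007). The latter uses the Gibbs sampler and terminates for any covariance matrix on a bounded box. On the negative side, Kumar and Ramesh (2001) proved that Markovian couplings of the rapidly mixing Jerrum–Sinclair chain on matchings can need exponential time. Theirs is the closest result to ours. On continuous spaces, Burdzy and Kendall (2000), Banerjee and Kendall (2016) and Bou-Rabee et al. (2026) show that such couplings can miss the asymptotic rate of convergence of a diffusion. Smith (2014) notes a polynomial loss for a Gibbs sampler on the simplex. Here the loss is exponential in the dimension, and the target is strongly log-concave.

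In our construction the Gibbs sampler imitates many weakly interacting anharmonic oscillators with small noise. Several ingredients are borrowed.

- A gaussian Gibbs sweep is a Gauss–Seidel iteration with noise (see Roberts and Sahu, 1997).
- A Hilbert-type matrix of small norm can have a large triangular part (Kwapień and Pełczyński, 1970). Oswald (1994) used this phenomenon to slow down Gauss–Seidel iterations.
- Noise can separate oscillators whose frequency depends on their energy (Baxendale and Goukasian, 2002; Lin and Young, 2008). That work concerns paths driven by the same noise, whereas we must exclude every coupling.
- A theorem of Kashin (1977) lets us spread a discrepancy from a few oscillators to many.

Section 2 states the result. Section 3 studies one oscillator and Section 4 builds the target density. Section 5 proves the lower bound. Section 6 shows that it depends on the order of the updates, and Section 7 concludes. The more technical proofs are in the Appendix.

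## 2 One-Shot CFTP and the Main Result

A *block* is a random map

$$\Phi=\phi_k\circ\cdots\circ\phi_1\circ\phi_0\tag{3}$$

on $S$, where $\phi_t$ is built from random elements $U_0,\dots,U_t$. The map $\phi_0$ is either the identity or the Independence sampler step of Beskos and Roberts. Its proposal density is $\pi_0(z)\propto\exp\{-\lambda_Q\sum|z_i|\}\mathbb I_S(z)$, where $\lambda_Q$ is the smallest eigenvalue of $Q$.

For $t\ge1$ we require only that, given $U_0,\dots,U_{t-1}$, the point $\phi_t(z)$ has law $\mathcal P(z,\cdot)$ for each $z$ that a path may then occupy. This covers the inverse cdf method, rejection couplers, splitting and the Monotone Independence Coupler, in any combination. The block is *coalescent* if $\Phi(S)$ is a single point.

**Theorem 1** *For every $\epsilon\in(0,1/2]$ there are constants $\gamma>0$, $C$ and $d_0$ with the following property. For each $d\ge d_0$ there is a density (1), with $\|Q-I\|_{op}\le\epsilon$ and $S=[0,\infty)^N\times\mathbb R^{d-N}$ for some $N$, such that:*

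*(i) For all $z\in S$ and $t\ge1$,*
$$\mathrm{KL}(\mathcal P^t(z,\cdot)\,\|\,\pi)\le C(d+|z|^2)e^{-\gamma t}.$$

*(ii) Every co-adapted coupling in which $X_0,X_0'$ are independent draws from $\pi$ satisfies*
$$\mathbb P\big(|X_t-X'_t|\le\gamma\sqrt d\ \text{ for some }t\le e^{\gamma d}\big)\le e^{-\gamma d}.$$

*(iii) Every block (3) with $k\le e^{\gamma d}$ is coalescent with probability at most $e^{-\gamma d}$.*

**Proof:** Parts (ii) and (iii) in Section 5; part (i) in the Appendix.

By (i) and Pinsker's inequality, $O(\log d)$ sweeps give any polynomial accuracy in total variation from any starting point of polynomial size. Read-Once CFTP needs one coalescent block for each draw. So by (iii) its expected cost is at least $e^{\gamma d}$ sweeps per draw, for every $k\ge1$. Better methods of detecting coalescence cannot help, because the paths themselves do not merge.

The theorem limits a method, not exact sampling in general. Indeed, our density can be sampled directly from (11) below.

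## 3 The Oscillator

For $Z\sim\mathcal N(0,1)$ put
$$\Lambda(\lambda)=\log\mathbb Ee^{\lambda|Z|}=\lambda^2/2+\log\{2\mathbb P(Z\le\lambda)\}.$$
The derivatives of $\Lambda$ at $\lambda$ are the cumulants of $\mathcal N(\lambda,1)$ restricted to $[0,\infty)$. The normal cdf is log-concave, so $0<\Lambda''\le1$. These laws are therefore uniformly sub-gaussian about their means, and $\Lambda^{(j)}$ is bounded for each $j\ge2$. The half-normal cumulants $\kappa_j=\Lambda^{(j)}(0)$ include

$$\kappa_2=1-2/\pi,\qquad \kappa_3=\sqrt{2/\pi}\,(4/\pi-1),\qquad\kappa_4=8(\pi-3)/\pi^2.$$

We shall use only that these three numbers are non-zero.

Let $0<a\le1/4$. For $y=(h,w,p)\in\mathbb R^3$ define

$$H(y)=\tfrac12|y|^2-\Lambda(ah),\qquad J(h,w,p)=(p,\,p,\,-h-w).$$

Let $\nu$ be the probability measure with density proportional to $e^{-H}$, and let $\varphi_r$ be the flow of $\dot y=J\nabla H(y)$. We write $\mathcal Af$ for the derivative of $f$ along the flow. For a function $f(y,y')$, the flow acts on both arguments. A *first integral* is a function $F(y)$ with $\mathcal AF=0$.

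Since $J$ is skew-symmetric, $H$ is a first integral. So is $c=w-h$. With $W(h)=h^2-\Lambda(ah)$ the motion is
$$\dot h=p,\qquad \dot p=-W'(h)-c,$$
and $1\le W''\le2$. Define $h_0=h_0(c)$ by $W'(h_0)=-c$, put $u=h-h_0$, and set

$$q=u\Big\{2\int_0^1(1-r)W''(h_0+ru)\,dr\Big\}^{1/2}.\tag{4}$$

Then $q^2/2=W(h)-W(h_0)+cu$. Hence the energy $E=(q^2+p^2)/2$ differs from $H$ by a function of $c$.

We have $1/\sqrt2\le\partial q/\partial u\le2$, so (4) has a smooth inverse $u=G(q,c)$. The equations of motion become $\dot q=p/G_q$ and $\dot p=-q/G_q$. Thus $(q,p)$ moves on a circle with angular speed $1/G_q$. Put $q_\vartheta=q\cos\vartheta+p\sin\vartheta$. The frequency $\Omega$ of the orbit and the time average $\bar w$ of $w$ over it are given by

$$\frac1\Omega=\frac1{2\pi}\int_0^{2\pi}G_q(q_\vartheta,c)\,d\vartheta,\qquad \bar w=c+h_0+\frac{\Omega}{2\pi}\int_0^{2\pi}(GG_q)(q_\vartheta,c)\,d\vartheta.\tag{5}$$

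Both are functions of $(c,E)$, and $1/\sqrt2\le\Omega\le2$. By (4), (5) and the bounds on $\Lambda^{(j)}$, both are smooth on $\mathbb R^3$ and have derivatives of polynomial growth.

The Gibbs sampler will perturb the flow by a multiple of $J\eta$, where the noise $\eta$ has covariance $\Gamma(y)=\mathrm{diag}(1+a^2\Lambda''(ah),1,1)$. For a smooth function $F$ put

$$\sigma_F=(\nabla F^\top J\Gamma J^\top\nabla F)^{1/2},\qquad \Delta_F(y,y')=\{\sigma_F(y)-\sigma_F(y')\}^2.$$

The quantity $\Delta_F$ measures the noise in $F(y)-F(y')$ that no coupling can cancel. We need lower bounds on its time averages, which we denote by
$$\mathcal M_\tau f(y,y')=\frac1\tau\int_0^\tau f(\varphi_ry,\varphi_ry')\,dr.$$

**Proposition 1** *Let $\alpha\in(0,1)$. For every sufficiently small $a>0$ there are $\beta>0$ and a compact flow-invariant set $\mathcal K$, with $\nu(\mathcal K)\ge1-\alpha^2/32$, such that:*

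*(i) Let $\mathcal G\subseteq\mathcal K^2$ be compact, with $(c,E)(y)\ne(c,E)(y')$ on $\mathcal G$. Then there is $\theta_0>0$ such that, for all large $\tau$,*
$$\mathcal M_\tau\Delta_\Omega\ge\theta_0\quad\text{on }\ \mathcal G\cap\{|\Omega(y)-\Omega(y')|\le\theta_0\}.$$

*(ii) For each $\theta>0$ and all large $\tau$,*
$$\mathcal M_\tau\Delta_{\bar w}\ge\beta\quad\text{on }\ \mathcal K^2\cap\{|\Omega(y)-\Omega(y')|\ge\theta\}.$$

**Proof:** In the Appendix.

Part (i) will prevent distinct orbits from keeping the same frequency. Part (ii) says that different frequencies force noise into the difference of the values of $\bar w$. It is essential that $\beta$ does not depend on $\theta$.

## 4 The Target Density

Let $N$ be even. For a list $u=(u^1,\dots,u^N)$ of numbers or vectors, write
$$\langle u\rangle=\frac1N\sum_iu^i,\qquad \|u\|^2=\frac1N\sum_i|u^i|^2.$$
We view $Y\in\mathbb R^{3N}$ as a list of oscillators $Y^i=(h^i,w^i,p^i)$. Functions of an oscillator are applied to lists entry by entry.

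### 4.1 The precision matrix

Kashin (1977) proved that there is an absolute constant $\alpha\in(0,1)$ such that, for every $n$, some orthogonal $n\times n$ matrix $\Theta$ satisfies
$$|u|_1+|\Theta u|_1\ge4\alpha\sqrt{2n}\,|u|\quad\text{for all }u\in\mathbb R^n,$$
where $|\cdot|_1$ is the $\ell_1$ norm. Take $n=N/2$ and
$$B=\begin{pmatrix}0&-\Theta^\top\\ \Theta&0\end{pmatrix}.$$
Then $B$ is orthogonal and skew-symmetric, and $|u|_1+|Bu|_1\ge4\alpha N\|u\|$ on $\mathbb R^N$. If a fraction $f$ of the entries of $u$ have modulus at least $\alpha\|u\|$, then Cauchy–Schwarz gives $|u|_1\le(\alpha+\sqrt f)N\|u\|$. Consequently:

$$\text{one of }u,\ Bu\text{ has at least }\alpha^2N\text{ entries of modulus at least }\alpha\|u\|.\tag{6}$$

For this $\alpha$, fix $a\le\epsilon/2$, $\mathcal K$ and $\beta$ as in Proposition 1.

Let $\omega\in(0,1)$ be a step size. It will be chosen in Section 5, independently of $N$. Define a skew-symmetric map on $\mathbb R^{3N}$ by

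$$T(h,w,p)=\omega\,(p,\,p,\,-h-w)+\omega^2\,(0,\,Bw,\,0).\tag{7}$$

Solving for $p$, $w$ and $h$ in turn shows that $T$ is invertible and $\|T^{-1}\|_{op}\le3\omega^{-2}$.

For integers $M$ and $K>2M$, let $A$ be the skew-symmetric $K\times K$ circulant matrix with

$$A_{jk}=\frac{1}{n\,(1+\frac12+\dots+\frac1M)}\quad\text{if }j-k\equiv n \pmod K,\quad 1\le|n|\le M,\tag{8}$$

and all other entries zero. The sums $\sum_{n\le M}n^{-1}\sin n\vartheta$ are uniformly bounded, so $\|A\|_{op}=O(1/\log M)$ uniformly in $K$. Choose $M$ so that $\|A\|_{op}\le\epsilon\omega^2/6$.

Let $A_-$ be the strictly lower triangular part of $A$. Its columns $M+1,\dots,K-M$ sum to $1$, and its other column sums lie in $[-1,1]$. With $v=K^{-1/2}(1,\dots,1)^\top$ we therefore have

$$Av=0,\qquad v^\top A_-=v^\top-b^\top,\qquad |b|^2\le8M/K.\tag{9}$$

Choose $K$ so that $|b|\le\omega^3$.

The state is $z=(x,g)$, with $x\in[0,\infty)^N$ and $g\in\mathbb R^{3NK}$. The co-ordinates of $g$ are listed as $K$ consecutive layers in $\mathbb R^{3N}$. Put $\iota x=(x,0,0)\in\mathbb R^{3N}$ and $\ell=v^\top\otimes I_{3N}$, and define

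$$Q_0=I-A\otimes T^{-1},\qquad Q=\begin{pmatrix}I&-a\,\iota^\top\ell\\-a\,\ell^\top\iota&Q_0\end{pmatrix}.\tag{10}$$

This matrix is symmetric with unit diagonal, and $\|Q-I\|_{op}\le a+\epsilon/2\le\epsilon$.

For a given $d$ we take the largest even $N$ with $(3K+1)N\le d$, and append independent standard normal co-ordinates. These play no part and will be ignored. Note that $N$ is proportional to $d$, up to rounding.

Put $Y=\ell g$ and $g^\circ=g-a\ell^\top\iota x$. Since $\ell\ell^\top=I$ and $\ell Q_0=\ell$,

$$z^\top Qz=(1-a^2)|x|^2+(g^\circ)^\top Q_0\,g^\circ.\tag{11}$$

Under $\pi$, then, $x$ has independent half-normal entries and is independent of $g^\circ\sim\mathcal N(0,Q_0^{-1})$. Also $Y=a\iota x+\ell g^\circ$, where $\ell g^\circ$ is standard normal. Integrating out $x$ shows that $Y^1,\dots,Y^N$ are independent with law $\nu$.

### 4.2 The effect of a sweep

Write $X_t=(x_t,g_t)$ and $Y_t=\ell g_t=(h_t,w_t,p_t)$. A sweep first draws the $x^i_{t+1}$ independently from $\mathcal N(ah^i_t,1)$ restricted to $[0,\infty)$. The strictly lower triangular part of $Q_0$ is $L=-A_-\otimes T^{-1}$, so the rest of the sweep is

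$$(I+L)g_{t+1}+L^\top g_t=a\ell^\top\iota x_{t+1}+\xi_{t+1},\tag{12}$$

where $\xi_{t+1}$ is standard normal and independent of $\mathcal F_t$ and $x_{t+1}$.

By (9), $\ell L^\top=-\ell L$ and $T\ell L=-\ell+b^\top\otimes I$. Multiplying (12) by $T\ell$ gives

$$Y_{t+1}-Y_t=T\{\nabla H(Y_t)+\eta_{t+1}+(Y_{t+1}-Y_t)\}+e_{t+1},\tag{13}$$

where
$$\eta_{t+1}=-\ell\xi_{t+1}-a\iota\{x_{t+1}-\Lambda'(ah_t)\},\qquad e_{t+1}=(b^\top\otimes I)(g_{t+1}-g_t).$$

Given $\mathcal F_t$, the vectors $\eta^i_{t+1}\in\mathbb R^3$ are independent and centred, with covariance $\Gamma(Y^i_t)$. They satisfy

$$\mathbb E\big[e^{\lambda^\top\eta^i_{t+1}}\mid\mathcal F_t\big]\le e^{|\lambda|^2},\qquad\lambda\in\mathbb R^3.\tag{14}$$

Thus each oscillator follows the flow of Section 3 over times of order $\omega^{-1}$. The noise and the interaction $B$ act over times of order $\omega^{-2}$.

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\gamma'N}$ for all $N\ge N_0$. Here $\gamma'>0$ and $N_0$ may depend on $\omega$, the other fixed parameters and the test functions involved. They may not depend on the coupling or on the time. For a smooth function $f$, put $[f]=\sup|\nabla f|+\sup\|\nabla^2f\|_{op}$.

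**Proposition 2** *Consider a co-adapted coupling in which $X_0$ and $X'_0$ each have law $\pi$, with any joint law. Let:*

- *$n$ be an integer with $1\le n\le\omega^{-2}$;*
- *$F$ be a smooth, compactly supported first integral, and $D_t=F(Y_t)-F(Y'_t)$;*
- *$f(y,y')$ be smooth and bounded, with $[f]<\infty$;*
- *$\psi:\mathbb R\to\mathbb R$ be smooth and convex, with $\psi''$ and $\psi'''$ bounded.*

*There are an absolute constant $C_0$, and a constant $C_1$ depending only on $F,f,\psi$, such that each of the following holds w.o.p.:*

*(i) $\|F(Y_n)-F(Y_0)\|\le C_0[F]\,\omega\sqrt n$.*

*(ii) $\big\|\omega^2\sum_{t<n}\mathcal Af(Y_t,Y'_t)\big\|\le C_1\omega$.*

*(iii) $\big\|c(Y_n)-c(Y_0)-\omega^2\sum_{t<n}Bw_t\big\|\le C_0\omega$.*

*(iv) For any given $t$,*
$$\langle\psi(D_{t+1})\rangle-\langle\psi(D_t)\rangle\ge\omega^2\Big\{\tfrac12\big\langle\psi''(D_t)\Delta_F(Y_t,Y'_t)\big\rangle-C_0[F]\,\|\psi'(D_t)\|-C_1\omega\Big\}.$$

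**Proof:** In the Appendix.

The hypotheses are unchanged if we shift time or exchange the two paths. We shall do both freely.

## 5 The Lower Bound

We follow a single measure of the distance between the two paths, and show that it cannot decrease over a window of time that starts with it in a range $[\delta,2\delta]$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $R>0$ put
$$\chi_R=\chi(H/R),\qquad F=\chi_R\bar w,\qquad\tilde\Omega=\chi_R\Omega,\qquad D_t=F(Y_t)-F(Y'_t).$$
The functions $\chi_R$, $F$ and $\tilde\Omega$ are compactly supported first integrals. Set

$$\delta=\min\Big\{\frac{\alpha^2\beta}{96\,C_0[F]},\ (\mathrm{Var}_\nu F)^{1/2}\Big\},\qquad\rho^2=\int(1-\chi_R)^2w^2\,d\nu.\tag{15}$$

As $R\to\infty$, $[F]$ grows at most polynomially, $\mathrm{Var}_\nu F\to\mathrm{Var}_\nu\bar w>0$, and $\rho$ decays exponentially. We may therefore fix $R$ so that $\chi_R=1$ near $\mathcal K$ and $\rho\le\alpha^2\delta/64$.

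Next fix $s\in(0,1/2]$ with $C_0[F]\sqrt{2s}\le\alpha^2\delta/32$. We consider only values of $\omega$ for which $m=s/\omega^2$ is an integer. None of the choices so far depends on $\omega$ or $N$.

**Proposition 3** *If $\omega$ is small enough, then for every coupling as in Proposition 2 the following hold w.o.p.:*

$$\|D_t-D_0\|\le\alpha^2\delta/16\quad\text{for all }t\le2m;\tag{16}$$

$$\text{if }\ \delta\le\|D_0\|\le2\delta,\ \text{ then }\ \|D_{2m}\|\ge\|D_0\|.\tag{17}$$

**Proof:** The bound (16) follows from Proposition 2(i) and the choice of $s$.

For (17) we intersect finitely many events that hold w.o.p., their number being independent of $N$. We argue deterministically on the intersection, assuming $\delta\le\|D_0\|\le2\delta$. A term $o(1)$ is one that can be made arbitrarily small by taking $\omega$ small, uniformly in $N$ and the coupling.

Let $\mu$ be the empirical distribution of the $2mN$ points $(Y^i_t,Y'^i_t)$ with $0\le t<2m$ and $1\le i\le N$. For fixed $\tau$ and a fixed continuous, compactly supported $f$, w.o.p.

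$$\mu(\mathcal M_\tau f)=\mu(f)+o(1).\tag{18}$$

Indeed, for smooth $f$ we have $\mathcal M_\tau f-f=\mathcal A\int_0^\tau(1-r/\tau)f\circ\varphi_r\,dr$. The integral is smooth and compactly supported, so Proposition 2(ii) applies. The general case follows by uniform approximation.

**Phase 1: Spreading the Discrepancy**

Let
$$\mathcal G=\{(y,y')\in\mathcal K^2:\ |c(y)-c(y')|+|F(y)-F(y')|\ge s\alpha\delta/4\}.$$
We claim that

$$\mu(\mathcal G)\ge\alpha^2/4.\tag{19}$$

By (6), either $D_0$ or $BD_0$ has at least $\alpha^2N$ entries of modulus at least $\alpha\delta$.

Suppose that $D_0$ does. By (16) and Chebyshev's inequality, for each $t<2m$ at least $3\alpha^2N/4$ entries of $D_t$ have modulus at least $\alpha\delta/2$.

Suppose instead that $BD_0$ does. The smooth function
$$\Psi(y)=\frac{\Omega(y)}{2\pi}\int_0^{2\pi/\Omega(y)}r\,(w-\bar w)(\varphi_ry)\,dr$$
satisfies $\mathcal A\Psi=w-\bar w$, by integration by parts. Hence
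$$w=F+\mathcal A(\chi_R\Psi)+(1-\chi_R)w.$$
At any given time the oscillators of one path are independent with law $\nu$. By Bernstein's inequality, the last term then has norm at most $2\rho$ w.o.p.

Put $\hat c_t=c(Y_t)-c(Y'_t)$. For each $t<m$, Proposition 2(ii),(iii) and (16) give

$$\|\hat c_{t+m}-\hat c_t-sBD_0\|\le s\Big(\frac{\alpha^2\delta}{16}+4\rho\Big)+o(1)\le\frac{s\alpha^2\delta}4.$$

By Chebyshev's inequality, $|\hat c^{\,i}_{t+m}-\hat c^{\,i}_t|\ge s\alpha\delta/2$ for at least $3\alpha^2N/4$ indices $i$. For each of them, one of $|\hat c^{\,i}_t|$ and $|\hat c^{\,i}_{t+m}|$ is at least $s\alpha\delta/4$.

In both cases the inequality defining $\mathcal G$ holds on a set of $\mu$-measure at least $3\alpha^2/8$. Since $\nu(\mathcal K)\ge1-\alpha^2/32$, w.o.p. the complement of $\mathcal K^2$ has $\mu$-measure at most $\alpha^2/8$. This proves (19).

**Phase 2: Separating the Frequencies**

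The function $F$ depends only on $(c,E)$, so Proposition 1(i) applies to $\mathcal G$ and supplies a constant $\theta_0$. Fix $\theta\in(0,\theta_0]$ with
$$4\theta\,(s^{-1}+C_0[\tilde\Omega])\le\theta_0\alpha^2/16.$$
Then fix $\tau$ large enough for both parts of Proposition 1. These choices do not depend on $\omega$.

Define $\psi$ by $\psi''=\chi(\cdot/\theta)$ and $\psi(0)=\psi'(0)=0$. Then $|\psi'|\le2\theta$, and $0\le\psi\le4\theta$ on the range $[-2,2]$ of $\tilde\Omega(y)-\tilde\Omega(y')$. Let
$$f(y,y')=\chi_R(y)\chi_R(y')\,\psi''\big(\tilde\Omega(y)-\tilde\Omega(y')\big)\,\Delta_{\tilde\Omega}(y,y')\ge0.$$
Apply Proposition 2(iv) to the first integral $\tilde\Omega$ and sum over $t<2m$. This gives
$$4\theta\ge2s\{\tfrac12\mu(f)-2\theta C_0[\tilde\Omega]-o(1)\},$$
so $\mu(f)\le\theta_0\alpha^2/16+o(1)$.

On $\mathcal G\cap\{|\Omega(y)-\Omega(y')|\le\theta\}$ we have $\mathcal M_\tau f=\mathcal M_\tau\Delta_\Omega\ge\theta_0$. By (18), this set has $\mu$-measure at most $\alpha^2/8$ when $\omega$ is small. Together with (19),

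$$\mu\big(\mathcal K^2\cap\{|\Omega(y)-\Omega(y')|\ge\theta\}\big)\ge\alpha^2/8.\tag{20}$$

**Phase 3: Restoring the Distance**

Apply (18) to $\chi_R(y)\chi_R(y')\Delta_F(y,y')$. This function lies between $0$ and $\Delta_F$, and equals $\Delta_{\bar w}$ on $\mathcal K^2$. Proposition 1(ii) and (20) give
$$\mu(\Delta_F)\ge\alpha^2\beta/8-o(1).$$

Now apply Proposition 2(iv) to $F$ with $\psi(u)=u^2$, and sum over $t<2m$. By (16) we have $\|D_t\|\le3\delta$ throughout. Using (15),

$$\|D_{2m}\|^2-\|D_0\|^2\ge2s\{\mu(\Delta_F)-6C_0[F]\delta-o(1)\}\ge2s\Big\{\frac{\alpha^2\beta}{16}-o(1)\Big\}.$$

The right side is positive for small $\omega$, which proves (17). $\square$

**Synthesis**

Fix $\omega$ as in Proposition 3. This fixes $M$ and $K$, and with them the density in every large dimension.

Apply Proposition 3 to consecutive windows of $2m$ sweeps. By a union bound, for some $\gamma''>0$ its conclusions hold w.o.p. in all of the first $e^{\gamma''N}$ windows. Suppose $\|D\|\ge\delta$ at the start of such a window. By (16), $\|D\|\ge\delta/2$ throughout the window. At its end $\|D\|\ge\delta$ again: this follows from (17) if the initial value was at most $2\delta$, and from (16) otherwise.

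If $X_0$ and $X'_0$ are independent, then $\|D_0\|^2$ is an average of bounded independent variables with mean $2\mathrm{Var}_\nu F\ge2\delta^2$. So $\|D_0\|\ge\delta$ w.o.p. By induction, w.o.p.
$$|X_t-X'_t|\ge|Y_t-Y'_t|\ge\frac{\sqrt N\,\|D_t\|}{[F]}\ge\frac{\delta\sqrt N}{2[F]}\qquad\text{for all }t\le e^{\gamma''N}.$$
Since $N$ is proportional to $d$, this proves Theorem 1(ii).

For Theorem 1(iii), let $Z,Z'$ be independent draws from $\pi$, independent of the block. Their images under $\phi_t\circ\dots\circ\phi_0$ form a co-adapted coupling with stationary marginals. By the argument just given, it suffices to show that w.o.p. $\phi_0$ moves neither point.

The probability that the Independence sampler step moves $Z$ is
$$\iint\min\{\pi(z)\pi_0(z'),\,\pi(z')\pi_0(z)\}\,dz\,dz'\le\Big(\int\sqrt{\pi\pi_0}\Big)^2.$$
The last integral can only increase on passing to the marginals of $x$. These are $N$-fold products of, respectively, a fixed half-normal law and an exponential law with rate $\lambda_Q\in[1/2,1]$. The bound is therefore exponentially small in $N$, which proves (iii).

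## 6 The Role of the Scan Order

An elementary contraction argument shows what cannot be strengthened in Theorem 1. Let $L_Q$ be the strictly lower triangular part of $Q$.

**Proposition 4** *Suppose that $\|L_Q\|_{op}\le1/3$ in (1). For any subset of $S$ of diameter $r$, there is a coupling of $t+1$ sweeps that merges all paths from that subset with probability at least $1-dr2^{-t}$.*

**Proof:** Each quantile of $\mathcal N(\lambda,1)$ restricted to an interval is non-decreasing in $\lambda$. After $\lambda$ is subtracted it is non-increasing, being then a quantile of $\mathcal N(0,1)$ on an interval that moves to the left. So the quantiles are $1$-Lipschitz in $\lambda$.

Under the inverse cdf coupling, the differences $u$ and $u^+$ of two paths before and after a sweep therefore satisfy $|u^+|\le|L_Qu^++L_Q^\top u|$. Hence $|u^+|\le|u|/2$. Use this coupling for $t$ sweeps.

In the last sweep, while all earlier co-ordinates have merged, the parameter $\lambda$ of the next update ranges over an interval of length at most $r2^{-t}$. The conditional density is log-concave in $\lambda$, so its infimum over that interval is attained at an end point. By Pinsker's inequality this infimum has mass at least $1-r2^{-t}$. The splitting coupler merges the co-ordinate with at least that probability, and a union bound finishes the proof. $\square$

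Repeatedly halving the index set gives $\|L_Q\|_{op}\le\lceil\log_2d\rceil\,\|Q-I\|_{op}$. So the constant $\epsilon$ in Theorem 1 cannot be replaced by $1/(3\lceil\log_2d\rceil)$.

Oswald and Zhou (2017, Theorem 3) show that there is an absolute constant $C_2$ with the following property. Every Hermitian matrix has a simultaneous reordering of its rows and columns after which its strictly lower triangular part has norm at most $C_2$ times the norm of the matrix. If $\epsilon\le1/(3C_2)$, Proposition 4 therefore applies to the densities of Theorem 1 after a relabelling.

For these densities, with probability at least $3/4$ the Independence sampler step maps $S$ into a rectangle of diameter $O(d)$; this follows from the explicit rectangle in Beskos and Roberts (2005, Section 4). In the new order, a block of $O(\log d)$ sweeps is then coalescent with probability at least $1/2$. Thus the same density needs logarithmically many sweeps in one order and exponentially many in another, although the sampler mixes rapidly in both.

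## 7 Conclusions

For the Gibbs sampler with a prescribed scan order, the row-sum condition (2) cannot be replaced by any fixed bound on $\|Q-I\|_{op}$. Adding the assumption that the sampler mixes in $O(\log d)$ sweeps does not help, and neither does a change of coupler. Since the obstruction involves only two paths, it also rules out a proof of rapid mixing by co-adapted coupling for these samplers.

The result is asymptotic. Our constants are not explicit and $d_0$ is very large, so we make no claim about dimensions met in practice. The matrix $B$ is dense, and we do not know whether a similar example exists with boundedly many non-zero entries in each row of $Q$. It also remains to find how fast $\epsilon$ may tend to zero with $d$ while every co-adapted coupling still needs super-polynomial time.

## APPENDIX

**Proof of Proposition 1:**

Take $\mathcal K=\{|c|\le\varrho,\ 1/\varrho\le E\le\varrho\}$. Choose $\varrho$ so that at $a=0$ the corresponding strict inequalities hold with $\nu$-probability greater than $1-\alpha^2/32$. By Fatou's lemma, $\nu(\mathcal K)\ge1-\alpha^2/32$ for small $a$.

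We expand in $a$, as in the classical treatment of anharmonic oscillations (Landau and Lifshitz, 1976, §28). All the functions expanded below are jointly smooth in $a$ and their other arguments. Each remainder $O(a^j)$ is therefore $a^j$ times a smooth function. In particular it is uniform on $\mathcal K$ and may be differentiated.

Put $k_j=W^{(j)}(h_0)$. Since $h_0=-c/2+O(a)$,
$$k_2=2-\kappa_2a^2+\tfrac12\kappa_3c\,a^3+O(a^4),\qquad k_3=-\kappa_3a^3+O(a^4),\qquad k_4=-\kappa_4a^4+O(a^5).$$
By (4), $q=u\{k_2+k_3u/3+k_4u^2/12+O(a^5)\}^{1/2}$. Inverting gives
$$G=\frac q{\sqrt{k_2}}-\frac{k_3q^2}{6k_2^2}-\frac{k_4q^3}{24k_2^{5/2}}+O(a^5).$$
The mean of $q_\vartheta^2$ over $\vartheta$ is $E$, and odd powers of $q_\vartheta$ have mean zero. So (5) gives

$$\Omega=\sqrt{k_2}+\frac{k_4E}{8k_2^{3/2}}+O(a^5),\qquad\bar w=c+h_0-\frac{k_3E}{2k_2^2}+O(a^4).\tag{21}$$

Since $J\nabla c=0$, any function $F$ of $(c,E)$ has $\sigma_F^2=(\partial_EF)^2\sigma_H^2$. Moreover

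$$\sigma_H^2=\{2+a^2\Lambda''(ah)\}p^2+\frac{q^2}{G_q^2}=4E+\kappa_2a^2(p^2-q^2)+O(a^3).\tag{22}$$

On $\mathcal K^2$, Cauchy–Schwarz gives

$$\big(\mathcal M_\tau|\sigma_F^2(y)-\sigma_F^2(y')|\big)^2\le4\max_{\mathcal K}\sigma_F^2\cdot\mathcal M_\tau\Delta_F.\tag{23}$$

(i) Let $\Sigma(c,E)$ be the time average of $\sigma_\Omega^2$ over an orbit. By (21) and (22), as $a\to0$,
$$\Big(\frac{\Omega-\sqrt{2-\kappa_2a^2}}{a^3},\ \frac\Sigma{a^8}\Big)\longrightarrow\Big(\frac{\kappa_3\,c}{4\sqrt2},\ \frac{\kappa_4^2\,E}{128}\Big)$$
in $C^1$ on the rectangle $[-\varrho,\varrho]\times[1/\varrho,\varrho]$. The limit is an invertible linear map and the rectangle is convex. Hence $(\Omega,\Sigma)$ is injective on the rectangle for small $a$.

By compactness there is $\theta_1>0$ with
$$|\Omega(y)-\Omega(y')|+|\Sigma(y)-\Sigma(y')|\ge3\theta_1\quad\text{on }\mathcal G.$$
Time averages of $\sigma^2_\Omega$ converge to $\Sigma$ uniformly on $\mathcal K$. So for large $\tau$ we have $\mathcal M_\tau|\sigma_\Omega^2(y)-\sigma_\Omega^2(y')|\ge\theta_1$ at all points of $\mathcal G$ where $|\Omega(y)-\Omega(y')|\le\theta_1$. Now use (23).

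(ii) Along an orbit, $(q,p)$ turns with angular speed $1/G_q=\Omega+O(a^3)$. By (22), the Fourier coefficient of $r\mapsto\sigma_H^2(\varphi_ry)$ at frequency $2\Omega(y)$ has modulus $\kappa_2a^2E+O(a^3)$. By (21), $\partial_E\bar w=\kappa_3a^3/8+O(a^4)$. So for small $a$ there is $\beta_1>0$ such that the corresponding coefficient of $\sigma_{\bar w}^2(\varphi_ry)$ has modulus at least $2\beta_1$ for all $y\in\mathcal K$.

The function $r\mapsto\sigma_{\bar w}^2(\varphi_ry')$ is smooth and periodic, with frequencies $j\Omega(y')$, $j\in\mathbb Z$. The sum of the moduli of its Fourier coefficients is bounded uniformly on $\mathcal K$. Also $\Omega=\sqrt2+O(a^2)$ on $\mathcal K$. For small $a$, therefore, $|\Omega(y)-\Omega(y')|\ge\theta$ implies
$$|2\Omega(y)-j\Omega(y')|\ge\min\{2\theta,1\}\quad\text{for all }j.$$
It follows that for large $\tau$, uniformly over such pairs,
$$\Big|\frac1\tau\int_0^\tau\{\sigma_{\bar w}^2(\varphi_ry)-\sigma_{\bar w}^2(\varphi_ry')\}\,e^{-2\mathrm i\Omega(y)r}\,dr\Big|\ge\beta_1.$$
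By (23) we may take $\beta=\beta_1^2/(4\max_{\mathcal K}\sigma^2_{\bar w})$, which does not depend on $\theta$. $\square$

**Proof of Proposition 2:**

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). An average of $N$ independent variables with uniformly bounded sub-exponential norms is within any fixed tolerance of its mean w.o.p. The tolerance may be a power of $\omega$. We apply this either unconditionally or given $\mathcal F_t$, and always to the randomness of one path at a time. No assumption is needed on the joint law of $\eta$ and $\eta'$. Below, $C$ denotes absolute constants.

The vector $(b^\top\otimes I)g_t$ is the sum of $a(b^\top v)\iota x_t$ and a centred gaussian vector with covariance at most $2|b|^2I$. Hence w.o.p.
$$\|e_{t+1}\|\le C\omega^3,\qquad \|Y_t\|+\|\nabla H(Y_t)\|+\|\eta_{t+1}\|\le C.$$
Since $\|T\|_{op}\le3\omega$ and $\|(I-T)^{-1}\|_{op}\le1$, equation (13) gives first $\|Y_{t+1}-Y_t\|\le C\omega$, and then

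$$\|Y_{t+1}-Y_t-\omega V_t\|\le C\omega^2,\qquad V^i_t=J\{\nabla H(Y^i_t)+\eta^i_{t+1}\}.\tag{24}$$

The vectors $V^1_t,\dots,V^N_t$ are independent, identically distributed and sub-gaussian. The variables $\min\{\omega^4|V^i_t|^4,\omega^2|V^i_t|^2\}$ are thus sub-exponential with mean at most $C\omega^4$. Their average is at most $C\omega^4$ w.o.p., and the same holds for the second path.

The first-order Taylor remainder of $f$ at an increment of length $r$ is at most $2[f]\min\{r^2,r\}$. Apply this to the increment $\omega(V_t,V'_t)$, and use the Lipschitz bound on $f$ for the error in (24). We obtain w.o.p.

$$f(Y_{t+1},Y'_{t+1})-f(Y_t,Y'_t)=\omega\mathcal Af(Y_t,Y'_t)+\omega(u_t+u'_t)+\zeta_t,\qquad\|\zeta_t\|\le C[f]\omega^2,\tag{25}$$

where $u^i_t=(\nabla_yf)^\top J\eta^i_{t+1}$ and $u'^i_t=(\nabla_{y'}f)^\top J\eta'^i_{t+1}$. The gradients are evaluated at time $t$.

Let $u_*=\sum_{t<n}u_t$. By (14) and successive conditioning, $\mathbb E\exp(\lambda^\top u_*)\le\exp(2n[f]^2|\lambda|^2)$ for all $\lambda\in\mathbb R^N$. Integrating over $\lambda\sim\mathcal N(0,I/(8n[f]^2))$ gives
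$$\mathbb E\exp\{|u_*|^2/(16n[f]^2)\}\le2^{N/2}.$$
So $\|u_*\|\le4[f]\sqrt n$ w.o.p., and likewise for $\sum_{t<n} u'_t$. Summing (25) and using $\omega^2n\le\omega\sqrt n\le1$,
$$\Big\|f(Y_n,Y'_n)-f(Y_0,Y'_0)-\omega\sum_{t<n}\mathcal Af(Y_t,Y'_t)\Big\|\le C[f]\,\omega\sqrt n.$$

(i) Take $f(y,y')=F(y)$ in the last display.

(ii) Multiply the same display by $\omega$ and use the boundedness of $f$.

(iii) By (7) and (13),
$$c(Y_{t+1})-c(Y_t)=\omega^2B(w_{t+1}+\eta^w_{t+1})+c(e_{t+1}),$$
where the $w$-components $\eta^w_1,\eta^w_2,\dots$ are independent standard normal vectors. Sum over $t<n$. W.o.p. the noise contributes at most $C\omega^2\sqrt n$ and the errors at most $Cn\omega^3$. Replacing $w_{t+1}$ by $w_t$ changes the sum by $\omega^2\|w_n-w_0\|\le C\omega^2$. Each of these is at most $C\omega$.

(iv) Take $f=F(y)-F(y')$ in (25), and drop the index $t$ from $u,u',\zeta$. Then $D_{t+1}=D_t+\omega(u+u')+\zeta$. By convexity and Cauchy–Schwarz, w.o.p.
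$$\langle\psi(D_{t+1})\rangle\ge\langle\psi(D_t+\omega(u+u'))\rangle-C[F]\,\omega^2\{\|\psi'(D_t)\|+C_1\omega\}.$$
Expand the first term on the right to second order about $D_t$.

The linear term is $\omega\langle\psi'(D_t)u\rangle+\omega\langle\psi'(D_t)u'\rangle$. Given $\mathcal F_t$, each average has independent, centred, uniformly sub-gaussian terms, because $D_t$ is bounded. So the linear term is at least $-\omega^3$ w.o.p.

The remainder at index $i$ is at most $C_1\min\{\omega^3|u^i|^3,\omega^2|u^i|^2\}$ plus the same expression in $u'^i$. Its average is at most $C_1\omega^3$ w.o.p., after enlarging $C_1$.

For the quadratic term, write $\sigma=\sigma_F(Y^i_t)$ and $u^i=\sigma\hat u^i$. Where $\sigma=0$, take $\hat u^i$ to be the third component of $\eta^i_{t+1}$. Given $\mathcal F_t$, the $\hat u^i$ are independent with mean $0$ and variance $1$. They are uniformly sub-gaussian by (14), since $\Gamma\ge I$. Define $\sigma'$ and $\hat u'^i$ in the same way. From $2|\hat u\hat u'|\le\hat u^2+\hat u'^2$ we get
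$$(u^i+u'^i)^2\ge\sigma(\sigma-\sigma')(\hat u^i)^2+\sigma'(\sigma'-\sigma)(\hat u'^i)^2.$$

Each term on the right involves the new noise of only one path, with a bounded $\mathcal F_t$-measurable coefficient. The two conditional means add up to $(\sigma-\sigma')^2$. Multiply by $\psi''(D^i_t)\ge0$, average over $i$, and apply Bernstein's inequality to each path separately. W.o.p.
$$\langle\psi''(D_t)(u+u')^2\rangle\ge\langle\psi''(D_t)\Delta_F(Y_t,Y'_t)\rangle-\omega.$$
Collecting the terms proves (iv). $\square$

**Proof of Theorem 1(i):**

We use two standard inequalities.

- If $\pi_*\propto e^{-U}$ with $\nabla^2U\ge\lambda I$, then the quadratic Wasserstein distance satisfies $\mathcal W_2^2(\cdot,\pi_*)\le(2/\lambda)\mathrm{KL}(\cdot\|\pi_*)$ (Otto and Villani, 2000).
- The step $u\mapsto\sqrt{1-\lambda}\,u+\sqrt\lambda\,\xi$, with $\xi$ standard normal, multiplies relative entropy with respect to $\mathcal N(0,I)$ by at most $1-\lambda$ (Gross, 1975).

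Start a sweep from any law with finite relative entropy. Let $\mu$ be the law after $x$ has been updated, and put $k=\mathrm{KL}(\mu\|\pi)$. This is at most the initial relative entropy. Subscripts on $\mu$ and $\pi$ will denote marginals.

Since $\Lambda''\le1$, the relative entropy between the conditional laws of $x$ given $h$ and given $h'$ is at most $a^2|h-h'|^2/2$. Joint convexity of $\mathrm{KL}$ and the first inequality, with $\lambda=1-a^2$, give

$$k_x:=\mathrm{KL}(\mu_x\|\pi_x)\le\frac{a^2}2\mathcal W_2^2(\mu_h,\pi_h)\le\frac{a^2}{1-a^2}\,k\le\frac k2.\tag{26}$$

By (11), $\tilde g=Q_0^{1/2}g^\circ$ is standard normal and independent of $x$ under $\pi$. By (12), the rest of the sweep fixes $x$ and maps $\tilde g$ to $\tilde G\tilde g$ plus independent gaussian noise, for a fixed matrix $\tilde G$. The noise has covariance
$$I-\tilde G\tilde G^\top=Q_0^{1/2}(I+L)^{-1}(I+L^\top)^{-1}Q_0^{1/2}\ge\lambda_0 I,\qquad\lambda_0=\tfrac12(1+6\omega^{-2})^{-2}.$$
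Here we used $\|A_-\|_{op}\le2$, which holds because the absolute row and column sums of $A$ equal $2$.

This kernel is the step of the second inequality with $\lambda=\lambda_0$, followed by a gaussian kernel with matrix $\tilde G/\sqrt{1-\lambda_0}$ that preserves $\mathcal N(0,I)$. By the chain rule and (26), the relative entropy after the sweep is at most
$$k_x+(1-\lambda_0)(k-k_x)\le(1-\lambda_0/2)\,k.$$

It remains to bound the relative entropy after one sweep from a point $z=(x,g)$. By the first inequality in (26), the marginal of $x_1$ contributes at most $C(d+|z|^2)$. Given $x_1$, the vector $g^\circ_1$ is gaussian. Its covariance has determinant $1$ and is at most $Q_0^{-1}$. Its relative entropy with respect to $\mathcal N(0,Q_0^{-1})$ is therefore at most
$$\tfrac12\big\{|Q_0^{1/2}(g-a\ell^\top\iota x_1)|^2-\log\det Q_0\big\},$$
whose expectation is at most $C(d+|z|^2)$. Since $\lambda_0$ depends only on $\epsilon$, this proves (i). $\square$

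## References

- Ascolani, F., Lavenant, H., and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
- Banerjee, S. and Kendall, W. S. (2016). Coupling the Kolmogorov diffusion: maximality and efficiency considerations. *Advances in Applied Probability*, 48(A):15–35.
- Baxendale, P. H. and Goukasian, L. (2002). Lyapunov exponents for small random perturbations of Hamiltonian systems. *Annals of Probability*, 30:101–134.
- Beskos, A. and Roberts, G. O. (2005). One-Shot CFTP; application to a class of truncated Gaussian densities. *Methodology and Computing in Applied Probability*, 7:407–437.
- Bou-Rabee, N., Cox, S., and Schieven, R. (2026). On couplings for kinetic Langevin diffusions. arXiv:2605.31088.
- Burdzy, K. and Kendall, W. S. (2000). Efficient Markovian couplings: examples and counterexamples. *Annals of Applied Probability*, 10:362–409.
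- Fernández, P. J., Ferrari, P. A., and Grynberg, S. P. (2007). Perfectly random sampling of truncated multinormal distributions. *Advances in Applied Probability*, 39:973–990.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083.
- Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351.
- Kumar, V. S. A. and Ramesh, H. (2001). Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures and Algorithms*, 18:1–17.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–68.
- Landau, L. D. and Lifshitz, E. M. (1976). *Mechanics*, 3rd edition. Pergamon.
- Lin, K. K. and Young, L.-S. (2008). Shear-induced chaos. *Nonlinearity*, 21:899–922.
- Oswald, P. (1994). On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255.
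- Oswald, P. and Zhou, W. (2017). Random reordering in SOR-type methods. *Numerische Mathematik*, 135:1207–1220. arXiv:1510.04727.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173:361–400.
- Philippe, A. and Robert, C. P. (2003). Perfect simulation of positive Gaussian distributions. *Statistics and Computing*, 13:179–186.
- Propp, J. and Wilson, D. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252.
- Roberts, G. O. and Rosenthal, J. S. (2002). One-shot coupling for certain stochastic recursive sequences. *Stochastic Processes and their Applications*, 99:195–208.
- Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society B*, 59:291–317.
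- Smith, A. (2014). A Gibbs sampler on the $n$-simplex. *Annals of Applied Probability*, 24:114–130.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wilson, D. B. (2000). How to couple from the past using a read-once source of randomness. *Random Structures and Algorithms*, 16:85–113.
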